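# Optimal partition recovery for Hüsler–Reiss block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hüsler–Reiss Clusterpath procedure compares two variables through the difference of their rows, taken in the variogram for its weights and in the precision matrix for its penalty. We study the inner product of these two differences. It is the divergence created by exchanging the two variables, and we determine how many exceedances are needed to recover $K$ clusters among $d$ variables when it is at least $\kappa$ between clusters. Under extremal total positivity, order $(K^2+\log d)/\kappa$ exceedances suffice, whatever the cluster sizes and the conditioning, and order $(\log d)/\kappa$ are necessary. Without the sign constraint the problem is exponentially harder, with a sharp threshold at $2d\log K/\log(\kappa d)$. For fixed $K$, a single spectral parameter gives the minimax rate at every point between these regimes. One penalised likelihood estimator attains all the rates and requires only an upper bound on $K$.

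## 1 Introduction

A Hüsler–Reiss distribution is specified by a variogram $\Gamma$ or, equivalently, by a precision matrix $\Theta$ (Engelke and Hitz, 2020). Capel et al. (2026) reduce the number of parameters by assuming that these matrices have a block structure with an unknown partition. Their estimator adapts the Gaussian Clusterpath of Touw et al. (2024) and is built on the dissimilarity
$$D^2(A_{i\cdot},A_{j\cdot})=\sum_{l\ne i,j}(A_{il}-A_{jl})^2 .$$
It is applied to $\Gamma$ in the weights and to $\Theta$ in the penalty. Their consistency theorem accordingly involves two separations between clusters, together with powers of $d$. It does not say which separation, if either, measures the difficulty of the problem.

The closest optimality results are those of Bunea et al. (2020) for block covariance matrices. They obtain minimax thresholds for two other separations: the largest entrywise difference between two rows, and the gap between within-cluster and between-cluster covariances. Both are measured against a largest variance in the model, and the second threshold depends on the cluster size. Berthet et al. (2019) treat the Ising model with two equal blocks. For sparse Gaussian graphical models, in contrast, Misra et al. (2020) show that one scale-free edge strength determines the sample complexity, with no condition on signs or eigenvalues.

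We ask whether block models have such a quantity. The candidate is the cross term of the two uses of $D^2$,
$$\kappa_{ij}=\frac14\sum_{l\ne i,j}(\Theta_{il}-\Theta_{jl})(\Gamma_{il}-\Gamma_{jl}). \tag{1}$$

The answer has three parts. First, (1) is the right quantity for totally positive models. With few clusters it gives the minimax rate and, under mild conditions, the sample complexity of each individual model. Second, the analogue of the theorem of Misra et al. is false. For fixed $K$ and fixed separation, allowing positive off-diagonal entries in $\Theta$ raises the sample complexity from order $\log d$ to $(2+o(1))\,d\log K/\log d$. Third, we identify the parameter responsible for this gap and find the optimal dependence on it.

The upper bounds rest on a matrix inequality, Lemma 3, which converts the effect of single exchanges into a lower bound on the likelihood lost by any wrong partition. It allows singletons, unequal variances and an unknown number of clusters.

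Section 2 recalls the model. Section 3 introduces the dissimilarity and the estimator, and Section 4 states the results. Section 5 gives examples. All proofs are in the Appendix.

## 2 Theoretical background

### 2.1 Notation

Let $V=\{1,\dots,d\}$ with $d\ge3$. Let $H=\mathbf 1^\perp$, and let $\Pi$ be the orthogonal projection onto $H$. Symmetric matrices with zero row sums are viewed as operators on $H$, where their inverses and determinants $|\cdot|$ are taken. We write $u_{ij}=(e_i-e_j)/\sqrt2$, and $\|\cdot\|$ for the Euclidean or operator norm. The letters $c,C$ denote positive universal constants, and $C_\epsilon$ depends only on $\epsilon$.

### 2.2 Hüsler–Reiss distribution

A Hüsler–Reiss precision matrix is a positive definite operator $\Theta$ on $H$. Its inverse is $\Sigma=\Pi(-\Gamma/2)\Pi$, and $\Gamma_{ij}=2u_{ij}^\top\Sigma u_{ij}$. The model is extremal totally positive (EMTP$_2$) if and only if $\Theta_{ij}\le0$ for all $i\neq j$ (Röttger et al., 2023).

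Let $Y$ be the associated multivariate Pareto vector. We observe $k$ independent copies of $Y$ given $Y_1>1$. Under this conditioning, $Y_1$ is standard Pareto and independent of
$$G=\Pi\log Y\sim N(\mu,\Sigma),\qquad \mu=-\tfrac12\Pi\Gamma e_1 ,$$
see Engelke and Hitz (2020). All the information is therefore in the copies of $G$. Let $S$ be their unbiased sample covariance and put $\nu=k-1$. Then $\nu S$ is a Wishart matrix with $\nu$ degrees of freedom.

### 2.3 Hüsler–Reiss block model

Let $\mathcal C=\{C_1,\dots,C_p\}$ be a partition of $V$ with cluster sizes $d_1,\dots,d_p$. A symmetric matrix is block-structured for $\mathcal C$ if it is invariant under permutations within clusters. The partition of $\Theta$ is the coarsest one with this property. Its clusters are the classes of the relation $D(\Theta_{i\cdot},\Theta_{j\cdot})=0$.

Decompose $H=H_0\oplus H_1\oplus\dots\oplus H_p$, where $H_0$ consists of the vectors that are constant on clusters and $H_a$ of those supported on $C_a$. Let $P_0,\dots,P_p$ be the orthogonal projections. A block-structured operator preserves $H_0$ and is scalar on every other $H_a$ (Archakov and Hansen, 2024). The average of an operator $A$ over within-cluster permutations is therefore
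$$A_{\mathcal C}=P_0AP_0+\sum_{a=1}^p\alpha_aP_a,\qquad \alpha_a=\frac{\operatorname{tr}(P_aA)}{d_a-1}, \tag{2}$$
with $\alpha_a=0$ for singletons. We also record that
$$\|P_au_{ij}\|^2=\tfrac12(1-1/d_a)\qquad\text{for } i\in C_a,\ j\notin C_a. \tag{3}$$

## 3 A procedure based on the mixed dissimilarity

### 3.1 The dissimilarity measure

We call (1) the *mixed dissimilarity*. Its terms can have either sign, but their sum is never negative.

**Proposition 1.** *Let $i\ne j$, let $u=u_{ij}$, and let $\tau$ be the matrix exchanging $i$ and $j$.*

1. *We have $1+\kappa_{ij}=(u^\top\Sigma u)(u^\top\Theta u)$. Moreover $\kappa_{ij}\ge0$, with equality if and only if $i$ and $j$ belong to the same cluster.*
2. *The Kullback–Leibler divergence between $N(0,\tau\Sigma\tau)$ and $N(0,\Sigma)$ is $2\kappa_{ij}$.*
3. *The largest squared correlation between $u^\top G$ and $x^\top G$, over $x\in H$ with $x_i=x_j$, is $\kappa_{ij}/(1+\kappa_{ij})$.*

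The *separation* $\kappa(\Theta)$ is the smallest $\kappa_{ij}$ over pairs in different clusters. It is infinite if there is only one cluster.

### 3.2 The stiffness

**Definition 1.** The *stiffness* $\beta(\Theta)$ is the smallest $\beta$ such that
$$\Big(\sum_tc_tu_{i_tj_t}\Big)^{\!\top}\Theta\Big(\sum_tc_tu_{i_tj_t}\Big)\le\beta\sum_tc_t^2\,u_{i_tj_t}^\top\Theta u_{i_tj_t}$$
for all families of disjoint pairs $\{i_t,j_t\}$ and all real $c_t$.

The stiffness can be large when a contrast spread over many variables is almost deterministic. It is bounded in two standard families, however ill-conditioned the model is.

**Proposition 2.** *We always have $1\le\beta(\Theta)\le d/2$, and $\beta(\Theta)$ is at most the condition number of $\Theta$. Moreover, $\beta(\Theta)\le2$ in each of the following cases.*

1. *The model is EMTP$_2$.*
2. *For some partition without singletons, with labels $a(l)$, the matrix $\Gamma$ is the variogram of $(Z_{a(l)}+E_l)_{l\in V}$. Here $Z,E_1,\dots,E_d$ are independent and $\operatorname{Var}E_l=\alpha_{a(l)}>0$.*

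### 3.3 Penalised refitted estimator

The refitting step of Capel et al. (2026) minimises $-\log|\Theta|+\operatorname{tr}(\Theta S)$ over the matrices that are block-structured for $\mathcal C$. The minimum is $\log|S_{\mathcal C}|+d-1$. We use this value to select the partition. Fix $\epsilon\in(0,1/4]$ and an upper bound $K$ on the number of clusters, and set
$$\hat{\mathcal C}\in\operatorname*{arg\,min}_{|\mathcal C|\le K}\Big\{(1-2\epsilon)\frac\nu2\log|S_{\mathcal C}|+\operatorname{pen}(\mathcal C)\Big\}, \tag{4}$$
where
$$\operatorname{pen}(\mathcal C)=\log \operatorname{mult}(\mathcal C)+|\mathcal C|^2\log\frac2\epsilon+2|\mathcal C|\log d,\qquad \operatorname{mult}(\mathcal C)=\frac{d!}{\prod_ad_a!}.$$
The penalty is a description length in the spirit of Barron and Cover (1991). The choice $\epsilon=1/4$ gives all the rates below. Small values of $\epsilon$ are needed only for the sharp constant.

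## 4 Statistical framework

Let $2\le K\le d$, $0<\kappa\le1$ and $2\le\beta\le\infty$. Denote by $\mathcal M(K,\kappa,\beta)$ the set of precision matrices with at most $K$ clusters, $\kappa(\Theta)\ge\kappa$ and $\beta(\Theta)\le\beta$. Denote by $\mathcal M_+(K,\kappa)$ the set of EMTP$_2$ members of $\mathcal M(K,\kappa,\infty)$.

For a class $\mathcal M$, let $k^\star(\mathcal M)$ be the smallest $k$ for which some estimator returns the true partition with probability at least $1/2$ under every $\Theta\in\mathcal M$. Finally, put
$$\Psi(x)=\frac{x}{\log(1+\kappa x)},\qquad s=\min(d,\beta/\kappa).$$
The function $\Psi$ is increasing, and $1/\kappa\le\Psi(x)\le x+1/\kappa$.

### 4.1 Partition recovery

**Theorem 1 (Exact recovery).** *Let $\Theta\in\mathcal M(K,\kappa,\beta)$. If*
$$k\ge C_\epsilon\Big\{(K^2+\log d)\,\Psi(s\wedge K^2)+\Psi(s)\log\frac{eKd}{s}\Big\},$$
*then the true partition is the unique minimiser in (4) with probability at least $1-3/d$. In particular, $k\ge C_\epsilon(K^2+\log d)/\kappa$ suffices in both cases of Proposition 2.*

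The next bound concerns a single model. It applies even when $\Theta$ is known up to the labelling of the variables.

**Theorem 2 (Lower bound for each model).** *Let $i\in C_a$ and $j\in C_b$ belong to different clusters of $\Theta$, with $d_a\ge17$ and $j\ne1$. If an estimator recovers the partition with probability at least $1/2$ under every relabelling of $\Theta$, then*
$$k\ge\frac{\log(d_a-1)}{8\,\kappa_{ij}\,(1+\|\Gamma\|_\infty)}.$$

Consider an EMTP$_2$ model with bounded variogram, $\kappa(\Theta)\le1$, and at most $\sqrt{\log d}$ clusters, each of size at least a fixed power of $d$. By Theorems 1 and 2, order $(\log d)/\kappa(\Theta)$ exceedances are necessary and sufficient for that particular model.

### 4.2 Minimax rates and the sharp threshold

**Theorem 3 (Minimax rates).** *For $d\ge34$,*
$$c\,\frac{\log d}\kappa\le k^\star(\mathcal M_+(K,\kappa))\le C\,\frac{K^2+\log d}\kappa .$$
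*Moreover,*
$$k^\star(\mathcal M(K,\kappa,\beta))\asymp\frac{\log d}\kappa+\frac{s\log(ed/s)}{\log(1+\kappa s)},$$
*where the lower constant is universal and the upper constant depends only on $K$.*

For fixed $K$ and $\kappa$, and $2\le\beta\le d$, the second rate is of order $\beta\log(ed/\beta)/\log\beta$. It increases from $\log d$ to $d/\log d$. In the unrestricted class we also obtain the constant.

**Theorem 4 (Sharp threshold).** *Fix $\gamma\in(0,1)$. Let $d\to\infty$ with $2\le K=d^{o(1)}$ and $d^{-\gamma}\le\kappa\le1$. Then*
$$k^\star(\mathcal M(K,\kappa,\infty))\sim k_0:=\frac{2d\log K}{\log(\kappa d)} .$$
*More precisely, fix $\delta\in(0,1)$. If $k\ge(1+\delta)k_0$ and $\epsilon$ is small enough in terms of $\delta$, then (4) succeeds with probability at least $1-3/d$ throughout the class, for large $d$. If $k\le(1-\delta)k_0$, the worst-case success probability of every estimator tends to zero.*

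**Remark 1.** These results concern exact Hüsler–Reiss exceedances with known margins. If each observation is instead within total variation distance $\eta$ of this law, all probabilities change by at most $k\eta$. We do not treat the rank-based variogram used by Capel et al. (2026).

### 4.3 Computation

An exhaustive search in (4) takes exponential time. It can be avoided when the stiffness is bounded.

**Proposition 3.** *Let $\Theta\in\mathcal M(K,\kappa,\beta)$ with $\beta<\infty$, and let $k\ge C(K+\log d)/\kappa$. From $S,K,\kappa,\beta$ one can compute, in $d^{O(K\beta/\kappa)}$ operations, a list of partitions with at most $K$ clusters that contains the true one with probability at least $1-1/d$.*

It then suffices to minimise (4) over this list. For fixed $K$ and $\kappa$, the partition of an EMTP$_2$ model is thus recovered from $O(\log d)$ exceedances in polynomial time.

## 5 Examples

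**An ill-conditioned model.** Let $\Theta$ be the Laplacian of a star with centre $1$. Give weight $d$ to the edge $\{1,2\}$ and weight $1$ to the other edges. The clusters are $\{1\}$, $\{2\}$ and $\{3,\dots,d\}$. The first two rows of $\Gamma$ differ by $1/d$ in each entry, while $\|\Gamma\|_\infty=2$ for $d\ge4$. A guarantee based on an entrywise error of order $k^{-1/2}$ therefore requires at least order $d^2$ exceedances. However, $\kappa(\Theta)=\kappa_{12}=(d-2)/(4d)$, so $O(\log d)$ exceedances suffice.

**The design of Capel et al.** Their simulations use the off-diagonal block values
$$R=-\frac14\begin{pmatrix}2&1&0\\1&3&1\\0&1&2\end{pmatrix}.$$
The model is EMTP$_2$, and $\Theta$ acts on $H_a$ as the scalar $\theta_a=-\sum_bd_br_{ab}$. When the cluster sizes are proportional to $m\to\infty$, the spectrum of $\Theta/m$ is fixed. Hence $\Gamma$ is bounded, and by (3) the mixed dissimilarity between clusters $a$ and $b$ tends to $(\theta_a-\theta_b)^2/(4\theta_a\theta_b)$.

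- For sizes $(m,2m,3m)$, we have $\theta=(m,5m/2,2m)$ and $\kappa(\Theta)\to1/80$. The sample complexity is of order $\log d$.
- For sizes $(m,m,m)$, take $i\in C_1$ and $j\in C_3$. The vector $u_{ij}$ has spectral mass $1-1/m$ at $3m/4$ and mass $1/m$ at $m/4$. For large $m$, this gives $\kappa(\Theta)=4(m-1)/(3m^2)$. The sample complexity is of order $d\log d$.

In both cases the smallest non-zero value of $D(\Theta_{i\cdot},\Theta_{j\cdot})$ is of order $\sqrt d$, so it does not distinguish the two.

## 6 Conclusion

The mixed dissimilarity measures how hard it is to place one variable once the others are classified. For bounded $K$ and bounded stiffness, and in particular under total positivity, finding the whole partition has the same minimax rate. In general it can require exponentially more observations, because a single almost deterministic contrast may carry the evidence for all $d$ labels.

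Three questions remain open. We do not know whether the term $K^2$ in Theorem 1 can be reduced, whether a convex procedure such as the Clusterpath attains these rates under EMTP$_2$, or what is lost by estimating the margins.

## References

Archakov, I. and Hansen, P. R. (2024). A canonical representation of block matrices with applications to covariance and correlation matrices. *Review of Economics and Statistics* 106.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory* 37.

Berthet, Q., Rigollet, P. and Srivastava, P. (2019). Exact recovery in the Ising blockmodel. *Annals of Statistics* 47.

Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. *Annals of Statistics* 48.

Capel, A., Demangeot, M., Meyer, N. and Toulemonde, G. (2026). Inference for Hüsler-Reiss block models. arXiv:2609.26501.

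Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I.

Engelke, S. and Hitz, A. S. (2020). Graphical models for extremes. *Journal of the Royal Statistical Society B* 82.

Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. *Conference on Learning Theory*.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2016). Optimality and sub-optimality of PCA for spiked random matrices and synchronization. arXiv:1609.05573.

Röttger, F., Engelke, S. and Zwiernik, P. (2023). Total positivity in multivariate extremes. *Annals of Statistics* 51.

Touw, D. J. W., Alfons, A., Groenen, P. J. F. and Wilms, I. (2024). Clusterpath Gaussian graphical modeling. arXiv:2407.00644.

Votaw, D. F. (1948). Testing compound symmetry in a normal multivariate distribution. *Annals of Mathematical Statistics* 19.

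Wang, W., Wainwright, M. J. and Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. *IEEE International Symposium on Information Theory*.

## Appendix A. Proofs

### A.1 Proof of Propositions 1 and 2

*Proof of Proposition 1.* Summed over all $l\in V$, the products in (1) give
$$2u^\top\Theta\Gamma u=-4u^\top\Theta\Sigma u=-4.$$
The terms $l=i$ and $l=j$ contribute
$$-\Gamma_{ij}(\Theta_{ii}+\Theta_{jj}-2\Theta_{ij})=-4(u^\top\Sigma u)(u^\top\Theta u).$$
This proves the identity. By the Cauchy–Schwarz inequality, $\kappa_{ij}\ge0$, with equality exactly when $u$ is an eigenvector of $\Theta$. This means that $\Theta$ commutes with $\tau=I-2uu^\top$.

The divergence in part 2 is $\frac12\{\operatorname{tr}(\Theta\tau\Sigma\tau)-(d-1)\}$. Expanding $\tau$ gives $2\kappa_{ij}$.

For part 3, the minimum of $(u-x)^\top\Sigma(u-x)$ over $x\in H\cap u^\perp$ is $1/(u^\top\Theta u)$. It is attained at
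$$x=u-\Theta u/(u^\top\Theta u). \tag{5}$$
The squared multiple correlation is therefore $1-1/(1+\kappa_{ij})$. ∎

*Proof of Proposition 2.* The vectors $u_t=u_{i_tj_t}$ are orthonormal and there are at most $d/2$ of them. The general bounds follow. Put $x=\sum_tc_tu_t$.

In case 1,
$$x^\top\Theta x=\sum_{l<l'}|\Theta_{ll'}|(x_l-x_{l'})^2\le2\sum_l\Theta_{ll}x_l^2=\sum_tc_t^2(\Theta_{i_ti_t}+\Theta_{j_tj_t})\le2\sum_tc_t^2u_t^\top\Theta u_t .$$

In case 2, $y^\top\Sigma y\ge\sum_l\alpha_{a(l)}y_l^2$ on $H$. Hence
$$x^\top\Theta x=\sup_{y\in H}(2x^\top y-y^\top\Sigma y)\le\sum_lx_l^2/\alpha_{a(l)}.$$
The operator $\Theta$ acts on $H_a$ as $1/\alpha_a$. Thus $u_{ij}^\top\Theta u_{ij}\ge\frac14(1/\alpha_{a(i)}+1/\alpha_{a(j)})$, by (3) if $a(i)\neq a(j)$ and directly otherwise. These two inequalities give $\beta(\Theta)\le2$. ∎

### A.2 Proof of Theorem 1

Let $\mathcal C^\star$ be the true partition. For positive definite operators on $H$, put
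$$\mathcal I(A,B)=\operatorname{tr}(B^{-1}A)-\log|B^{-1}A|-(d-1).$$
This is the sum of $\lambda-1-\log\lambda$ over the eigenvalues $\lambda$ of $B^{-1}A$. By (2), $S_{\mathcal R}$ is almost surely positive definite when $|\mathcal R|\le\nu$. If $\mathcal R$ refines $\mathcal C$, then $(S_{\mathcal R})_{\mathcal C}=S_{\mathcal C}$ and $\operatorname{tr}(S_{\mathcal C}^{-1}S_{\mathcal R})=d-1$. Consequently,
$$\mathcal I(S_{\mathcal R},S_{\mathcal C})=\log|S_{\mathcal C}|-\log|S_{\mathcal R}|. \tag{6}$$

We need three lemmas. The first shows that the refit on the true partition inherits the separation and the stiffness.

**Lemma 1.** *Let $\eta=\sqrt\kappa/5$ and $\nu\ge C(K+\log d)/\kappa$.*

1. *On any fixed subspace of $H$ of dimension at most $K+1$, we have $(1-\eta)\Sigma\preceq S\preceq(1+\eta)\Sigma$ with probability at least $1-d^{-3}$.*
2. *With probability at least $1-1/d$, the precision matrix $S_{\mathcal C^\star}^{-1}$ has stiffness at most $3\beta/2$ and mixed dissimilarity at least $\kappa/6$ between different clusters of $\mathcal C^\star$.*

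*Proof.* The singular values of a standard Gaussian $n\times p$ matrix lie within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). This gives part 1.

Apply the same bound to $H_0$, and to each scalar in (2) with $n=\nu(d_a-1)$ and $p=1$. With probability at least $1-1/d$,
$$(1-\eta)\Sigma\preceq S_{\mathcal C^\star}\preceq(1+\eta)\Sigma.$$
The stiffness then grows by a factor of at most $(1+\eta)/(1-\eta)\le3/2$.

Under such a two-sided bound, a covariance changes by at most $\eta$ times the product of the standard deviations. An absolute correlation $\rho$ thus becomes a number $\hat\rho$ with
$$\frac{\rho-\eta}{1+\eta}\le\hat\rho\le\frac{\rho+\eta}{1-\eta}. \tag{7}$$
Between different clusters, Proposition 1(3) provides a correlation $\rho\ge\sqrt{\kappa/2}$. Then $\hat\rho^2\ge\kappa/6$, and a second use of Proposition 1(3) concludes. ∎

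The second lemma controls the gain from splitting true clusters. Its moment computation is of the kind used in classical tests of compound symmetry (Votaw, 1948).

**Lemma 2.** *Suppose $\epsilon\nu\ge2K^2$. With probability at least $1-2/d$, every refinement $\mathcal R$ of $\mathcal C^\star$ with at most $K^2$ clusters satisfies*
$$(1-\epsilon)\frac\nu2\,\mathcal I(S_{\mathcal R},S_{\mathcal C^\star})\le\operatorname{pen}(\mathcal R)-\operatorname{pen}(\mathcal C^\star).$$

*Proof.* Put $\omega=(1-\epsilon)/2$. Write $\nu S=X^\top X$, where $X$ has $\nu$ independent $N(0,\Sigma)$ rows.

*One split.* Let $\mathcal D$ refine $\mathcal C^\star$ and have $p<K^2$ clusters. Let $\mathcal D'$ be obtained by splitting its cluster $a$, of size $m$, into parts of sizes $m_1$ and $m_2$. Use the decomposition of Section 2.3 for $\mathcal D$. The space $H_a$ is the orthogonal sum of the two new within-cluster spaces and a line spanned by a unit vector $w$. The split adds this line to $H_0$.

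Since $\Sigma$ is block-structured for $\mathcal D$, the matrix $XP_a$ is isotropic on $H_a$ and independent of $X(I-P_a)$. Rescale $X$ so that this variance is one. Let $\xi_1,\xi_2$ be the squared Frobenius norms of $X$ on the two new spaces. Let $\xi_3$ be the squared distance from $Xw$ to $XH_0$, and let $\xi_4=\|Xw\|^2-\xi_3$.

Given $X(I-P_a)$, these are independent chi-square variables with degrees of freedom
$$n_1=\nu(m_1-1),\qquad n_2=\nu(m_2-1),\qquad \nu-p+1,\qquad p-1.$$
Their sum $\xi$ has $n=n_1+n_2+\nu$ degrees of freedom. By (2) and the Gram determinant formula,
$$\Lambda:=\frac{|S_{\mathcal D'}|}{|S_{\mathcal D}|}=\frac{(\xi_1/n_1)^{m_1-1}(\xi_2/n_2)^{m_2-1}(\xi_3/\nu)}{(\xi/n)^{m-1}},$$
where a factor with exponent zero is one. This ratio depends only on the Dirichlet vector $(\xi_l/\xi)_l$. It is therefore independent of $(\xi,X(I-P_a))$, and hence of $S_{\mathcal D}$.

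Set $h(x)=\mathbb E(\chi_x^2/x)^{-\omega x}$, with $h(0)=1$, and $g(x)=\mathbb E(\chi^2_x)^{-\omega\nu}$. The independence of $\Lambda$ and $\xi$ gives
$$\mathbb E\Lambda^{-\omega\nu}=\frac{h(n_1)h(n_2)h(\nu)}{h(n)}\cdot\frac{g(\nu-p+1)}{g(\nu)}.$$

With Gam denoting Euler's function, $h(x)=(x/2)^{\omega x}\operatorname{Gam}(\epsilon x/2)/\operatorname{Gam}(x/2)$. The remainder in Stirling's formula for $\log\operatorname{Gam}(z)$ lies in $(0,1/(12z))$. As $\epsilon\nu\ge2$, this yields
$$1\le h(x)\,(\epsilon^\epsilon e^{1-\epsilon})^{-x/2}\le(2/\epsilon)^{1/2}\qquad\text{for } x=0\text{ and for }x\ge\nu .$$
The exponential factors cancel, so the first fraction is at most $(2/\epsilon)^{3/2}$.

The function $g$ is decreasing. For $(1-\epsilon/2)\nu\le x\le\nu$, it satisfies
$$\frac{g(x)}{g(x+2)}=\frac{x}{x-(1-\epsilon)\nu}\le\frac2\epsilon.$$
The second fraction is thus at most $(2/\epsilon)^{p/2}$. Altogether, $\mathbb E\Lambda^{-\omega\nu}\le(2/\epsilon)^{2p+1}$.

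*All refinements.* Join $\mathcal C^\star$ to $\mathcal R$ by successive splits. Each $S_{\mathcal D}$ determines the earlier ratios, so the ratios are independent. By (6),
$$\mathbb E\exp\{\omega\nu\,\mathcal I(S_{\mathcal R},S_{\mathcal C^\star})\}\le(2/\epsilon)^{|\mathcal R|^2-|\mathcal C^\star|^2}.$$
Let $|\mathcal R|=|\mathcal C^\star|+q$ with $q\ge1$. By Markov's inequality, the claim fails for $\mathcal R$ with probability at most $d^{-2q}\operatorname{mult}(\mathcal C^\star)/\operatorname{mult}(\mathcal R)$.

List the sizes of the parts of $\mathcal R$ inside each true cluster, in some order. There are $\binom{d-|\mathcal C^\star|}{q}\le d^q$ possible lists. Each corresponds to at most $\operatorname{mult}(\mathcal R)/\operatorname{mult}(\mathcal C^\star)$ refinements. The total failure probability is at most $\sum_{q\ge1}d^{-q}\le2/d$. ∎

The third lemma is deterministic. It bounds the loss from grouping variables that should be apart.

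**Lemma 3.** *Let $A$ be positive definite on $H$, and let $B=A_{\mathcal C}$ and $B'=A_{\mathcal C'}$ for two partitions $\mathcal C,\mathcal C'$. Suppose there are $r\ge1$ disjoint pairs, each contained in a cluster of $\mathcal C'$, whose mixed dissimilarities for $B^{-1}$ are at least $\kappa_0\in(0,1]$. Let $\beta_0\ge\beta(B^{-1})$ and $J=\mathcal I(A,B)+\mathcal I(A,B')$. Then*
$$\text{(a)}\ \ J\ge\log\Big(1+\frac{\kappa_0r}5\Big),\qquad \text{(b)}\ \ J\ge\frac{\kappa_0r\log(1+\beta_0)}{150\,\beta_0},\qquad \text{(c)}\ \ \mathcal I(A,B')\ge\log\frac{\kappa_0r}{170(1+J)^2}.$$

*Proof.* *Step 1: a determinant bound.* Let $T=B'^{-1/2}BB'^{-1/2}$. With $B$ and $B'$ held fixed, the map $A'\mapsto\mathcal I(A',B)+\mathcal I(A',B')$ is minimised at $2(B^{-1}+B'^{-1})^{-1}$. Its value there gives
$$J\ge\log\big|I+\tfrac14(T+T^{-1}-2I)\big|.$$

The vectors $u_1,\dots,u_r$ of the pairs are orthonormal eigenvectors of $B'$. Let $\sigma_t^2$ be their eigenvalues, and let $U=(u_1,\dots,u_r)$. Define
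$$F=U^\top TU,\qquad Q=U^\top T^{-1}U,\qquad M=\tfrac14(F+Q-2I)\succeq0 .$$
Then $F_{tt}=\sigma_t^{-2}u_t^\top Bu_t$ and $Q_{tt'}=\sigma_t\sigma_{t'}u_t^\top B^{-1}u_{t'}$. Proposition 1 gives $F_{tt}Q_{tt}\ge1+\kappa_0$, so
$$M_{tt}\ge\tfrac12(\sqrt{1+\kappa_0}-1)\ge\kappa_0/5.$$
By interlacing, $J\ge\log\det(I+M)\ge\log(1+\operatorname{tr}M)$. This proves (a).

*Step 2: truncation.* Let $\Delta$ be diagonal with entries $\delta_t=\min(1,M_{tt}^{-1/2})$, and let $\tilde M=\Delta M\Delta$. Since $\Delta^2\preceq I$ and $F_{tt}+Q_{tt}=4M_{tt}+2$,
$$\operatorname{tr}\tilde M\ge\frac{\kappa_0r}5,\qquad\log\det(I+\tilde M)\le J,\qquad\delta_t^2(F_{tt}+Q_{tt})\le6. \tag{8}$$

*Step 3: the large eigenvalues of $\Delta F\Delta$.* We have $(\lambda-2)_+\le2(\lambda-1-\log\lambda)$ for all $\lambda>0$. For a positive definite $B_0$, split each eigenvalue of $B_0^{-1/2}AB_0^{-1/2}$ at $2$. For any matrix $Z$ with columns in $H$, this gives $E_Z\succeq0$ such that
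$$Z^\top AZ\preceq2Z^\top B_0Z+E_Z,\qquad\operatorname{tr}E_Z\le2\|Z^\top B_0Z\|\,\mathcal I(A,B_0). \tag{9}$$

Let $W$ have columns $\delta_tu_t/\sigma_t$. Then $W^\top BW=\Delta F\Delta$ and $W^\top B'W\preceq I$. Use (2) for $\mathcal C$, and put $W_0=P_0W$ and $W_1=W-W_0$. Since $P_0BP_0=P_0AP_0$,
$$\Delta F\Delta=W_0^\top AW_0+W_1^\top BW_1\preceq2W^\top AW+2W_1^\top AW_1+W_1^\top BW_1. \tag{10}$$

Let $a(l)$ be the label of $l$ in $\mathcal C$. Then
$$W_1^\top BW_1=W^\top\Big(\sum_a\alpha_aP_a\Big)W\preceq W^\top\operatorname{diag}(\alpha_{a(l)})W.$$
The last matrix is diagonal because the pairs are disjoint. The $t$-th pair joins two different clusters $a,b$ of $\mathcal C$, and the corresponding entry is $\delta_t^2\sigma_t^{-2}(\alpha_a+\alpha_b)/2$. By (3) and the convention for singletons, $u_t^\top Bu_t\ge(\alpha_a+\alpha_b)/4$. The entry is therefore at most $2\delta_t^2F_{tt}\le12$, and $W_1^\top BW_1\preceq12I$.

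Now apply (9) in (10), with $(Z,B_0)=(W,B')$ and with $(Z,B_0)=(W_1,B)$. We obtain
$$\Delta F\Delta\preceq64I+E,\qquad E\succeq0,\qquad\operatorname{tr}E\le48J .$$

*Step 4: conclusion.* Put $\ell=16+\|\Delta Q\Delta\|/4$. Then $\tilde M\preceq \ell I+E/4$, so the eigenvalues $\lambda_t$ of $\tilde M$ satisfy $\sum_t(\lambda_t-\ell)_+\le12J$. By concavity, $\min(\lambda,\ell)\le \ell\log(1+\lambda)/\log(1+\ell)$ for $\lambda\ge0$. With (8), this gives
$$\frac{\kappa_0r}5\le\Big(12+\frac \ell{\log(1+\ell)}\Big)J. \tag{11}$$

By the definition of the stiffness, $Q\preceq\beta_0\operatorname{diag}(Q_{tt})$. Hence $\|\Delta Q\Delta\|\le6\beta_0$ and $\ell\le17.5\beta_0$. The bracket in (11) is then at most $30\beta_0/\log(1+\beta_0)$, which proves (b).

Finally, the eigenvalue formula for $\mathcal I$ gives
$$e^{-1-\mathcal I(A,B')}B'\preceq A\preceq2(1+J)B.$$
Thus $\|Q\|\le\|T^{-1}\|\le6(1+J)e^{\mathcal I(A,B')}$. The bracket in (11) is at most $28+\|Q\|$, and (c) follows. ∎

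*Proof of Theorem 1.* If $\beta=\infty$, replace it by $d$, which changes neither the class nor $s$. Since $\Psi\ge1/\kappa$, the conditions of Lemmas 1 and 2 hold. We work on the events of Lemma 1(2) and Lemma 2, whose intersection has probability at least $1-3/d$.

Let $\hat{\mathcal C}$ be a minimiser, and let $\mathcal R$ be the common refinement of $\hat{\mathcal C}$ and $\mathcal C^\star$. Set
$$\mathcal I^\star=\mathcal I(S_{\mathcal R},S_{\mathcal C^\star}),\qquad\hat{\mathcal I}=\mathcal I(S_{\mathcal R},S_{\hat{\mathcal C}}),\qquad J=\mathcal I^\star+\hat{\mathcal I},$$
$$x=\operatorname{pen}(\mathcal R)-\operatorname{pen}(\mathcal C^\star),\qquad y=\operatorname{pen}(\mathcal R)-\operatorname{pen}(\hat{\mathcal C}).$$
Minimality together with (6), and Lemma 2, give respectively
$$(1-2\epsilon)\tfrac\nu2(\hat{\mathcal I}-\mathcal I^\star)\le y-x,\qquad(1-\epsilon)\tfrac\nu2\mathcal I^\star\le x .$$

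If $\hat{\mathcal C}$ refines $\mathcal C^\star$, then $y=\hat{\mathcal I}=0$. The two inequalities force $x=0$, so $\hat{\mathcal C}=\mathcal C^\star$.

Suppose that it does not. Adding the two inequalities removes $x$:
$$(1-2\epsilon)\tfrac\nu2\hat{\mathcal I}+\epsilon\tfrac\nu2\mathcal I^\star\le y,\qquad\text{and hence}\qquad\epsilon\nu J\le2y. \tag{12}$$

Choose a maximal family of disjoint pairs, each lying in one estimated cluster and in two different true clusters. Let $r\ge1$ be its size. By maximality, the unpaired elements of an estimated cluster share one true label. We can thus attach to each estimated cluster one of the true labels it contains, so that only $q\le2r$ variables carry a different label. In particular, $|\mathcal R|-|\hat{\mathcal C}|\le\min(2r,K^2)$.

The ratio $\operatorname{mult}(\mathcal R)/\operatorname{mult}(\hat{\mathcal C})$ counts the labellings that have the true label counts in every estimated cluster. It is at most $K^d$, and also at most $\binom dqK^q\le(eKd/r)^{2r}$. Therefore
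$$y\le\min\Big\{d\log K,\ 2r\log\frac{eKd}r\Big\}+C_\epsilon(r\wedge K^2)(K^2+\log d). \tag{13}$$

Apply Lemma 3 with $A=S_{\mathcal R}$, $\mathcal C=\mathcal C^\star$, $\mathcal C'=\hat{\mathcal C}$, $\kappa_0=\kappa/6$ and $\beta_0=3\beta/2$. Use (a) if $r\le\beta/\kappa$ and (b) otherwise. In both cases $J\ge cr/\Psi(r\wedge s)$. By (12) and (13),
$$\nu\le C_\epsilon\Psi(r\wedge s)\Big\{\log\frac{eKd}r+\frac{r\wedge K^2}r(K^2+\log d)\Big\}. \tag{14}$$

It remains to bound the right-hand side uniformly in $r$. The function $\Psi(r\wedge s)$ is non-decreasing and $\Psi(r\wedge s)/r$ is non-increasing. Hence $\Psi(r\wedge s)(r\wedge K^2)/r\le\Psi(s\wedge K^2)$. For the term $\Psi(r\wedge s)\log(eKd/r)$ there are three cases.

- If $r\ge s$, it is at most $\Psi(s)\log(eKd/s)$.
- If $r\le1/\kappa$, it is at most $C(\log d)/\kappa$.
- If $1/\kappa<r<s$, its ratio to $\Psi(s)\log(eKd/s)$ is at most $(r/s)\{1+\log_2(s/r)\}^2\le C$.

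So (14) contradicts the assumption on $k$ when the constant in the theorem is large enough. The last assertion follows from $\Psi(2/\kappa)\le3/\kappa$. ∎

### A.3 Proof of Theorem 2

As in the lower bounds of Bunea et al. (2020), the alternatives exchange two variables. Fix $j$ and let $i$ range over $C_a\setminus\{1\}$. The value of $\kappa_{ij}$ does not depend on $i$. The exchange $\tau$ of $i$ and $j$ turns the law of $G$ into $N(\tau\mu,\tau\Sigma\tau)$. With $u=u_{ij}$, its divergence from the original law is
$$2\kappa_{ij}+2(u^\top\mu)^2\,u^\top\Theta u .$$

Let $x=e_1-(e_i+e_j)/2$. Then $u^\top\mu=u^\top\Sigma x$, and $x^\top\Sigma x\le\|\Gamma\|_\infty$ by convexity. Proposition 1(3) gives
$$(u^\top\mu)^2\le\frac{\kappa_{ij}}{1+\kappa_{ij}}\,u^\top\Sigma u\,\|\Gamma\|_\infty .$$
The divergence is thus at most $2\kappa_{ij}(1+\|\Gamma\|_\infty)$.

The $N\ge d_a-1\ge16$ alternatives have distinct partitions. Fano's inequality gives
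$$2k\kappa_{ij}(1+\|\Gamma\|_\infty)\ge\tfrac12\log N-\log2\ge\tfrac14\log N.\qquad∎$$

### A.4 Proof of Theorem 3

The upper bounds follow from Theorem 1 and the inequality $\Psi(K^2)\le K^2+1/\kappa$.

For the lower bounds we use rank-one perturbations, like those of Wang et al. (2010) and the negative spikes of Perry et al. (2016). For a unit vector $v\in H$ and $t>0$, let
$$\Theta_v=\Pi+(t-1)vv^\top,\qquad\Sigma_v=\Pi-(1-1/t)vv^\top.$$
By Proposition 1,
$$\kappa_{ij}=w_{ij}(1-w_{ij})\frac{(t-1)^2}t,\qquad w_{ij}=\tfrac12(v_i-v_j)^2. \tag{15}$$
For $t\ge2$, we have $(t-1)^2/t\ge t/4$ and $\beta(\Theta_v)\le t$.

**Lemma 4.** *Consider $N$ models $\Theta_v$ with a common $t\ge1$ and distinct partitions. The average success probability of any estimator is at most*
$$\frac{(e^5\sqrt t)^k}{N}+\frac1{4k}.$$

*Proof.* In any model, $\mu=\Sigma e_1-\frac12\Pi(\Sigma_{ll})_{l\in V}$. Let $\mu_v$ and $\mu_0$ be the means for $\Theta_v$ and $\Pi$. Their difference is
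$$\zeta=\mu_v-\mu_0=-(1-1/t)\big\{v_1v-\tfrac12\Pi(v_l^2)_{l\in V}\big\},$$
so $\|\zeta\|\le3/2$. Since $\Theta_v\succeq\Pi$ and $|\Theta_v|=t$, the corresponding densities of $G$ satisfy
$$f_v(g)\le\sqrt t\,f_0(g)\exp\big\{\zeta^\top(g-\mu_v)+\tfrac12\|\zeta\|^2\big\}.$$

Under $\Theta_v$, the sum of these exponents over the sample has mean at most $9k/8$ and variance at most $9k/4$. By Chebyshev's inequality, it exceeds $5k$ with probability at most $1/(4k)$. If $\Omega_v$ is the event that the estimator returns the partition of $\Theta_v$, then
$$\mathbb P_v(\Omega_v)\le(e^5\sqrt t)^k\,\mathbb P_0(\Omega_v)+1/(4k).$$
The events $\Omega_v$ are disjoint, so averaging over $v$ concludes. ∎

*Proof of the lower bounds.* Take $v$ proportional to $\Pi\mathbf 1_B$, where $B\subset V$ has size $m$. For $i\in B$ and $j\notin B$,
$$w_{ij}=\frac d{2m(d-m)},\qquad v_iv_j=-\frac1d.$$

First let $m=\lfloor d/2\rfloor$ and $t<1$. The off-diagonal entries of $\Theta_v$ are negative within the two clusters and equal $-t/d$ between them. The model is therefore EMTP$_2$. By (15), some $t\in(0,1)$ gives $\kappa(\Theta_v)=\kappa$. Multiplying $\Theta_v$ by a constant preserves both properties and achieves $\|\Gamma\|_\infty\le1$. Theorem 2 now gives $k^\star\ge c(\log d)/\kappa$ for both classes.

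If $s<32$ or $\kappa s<2$, then $\Psi(s)\le33/\kappa$, and this bound already covers the second term.

Otherwise let $t=\kappa s\le\beta$ and $m=\lfloor s/32\rfloor$. Between the two clusters, $1/(2m)\le w_{ij}\le3/4$. By (15), $\kappa(\Theta_v)\ge t/(32m)\ge\kappa$. The $N=\binom dm\ge(32d/s)^m$ choices of $B$ thus give members of $\mathcal M(K,\kappa,\beta)$ with distinct partitions. Lemma 4 yields
$$k^\star\ge\frac{2\log(N/4)}{10+\log t}\ge c\,\frac{s\log(ed/s)}{\log(1+\kappa s)}.\qquad∎$$

### A.5 Proof of Theorem 4

*Lower bound.* Consider the $N=K^{d-2K}$ vectors $z\in\{1,\dots,K\}^d$ that begin with $1,1,2,2,\dots,K,K$. Their level sets form distinct partitions. Let $v=\Pi z/\|\Pi z\|$, and note that $\|\Pi z\|^2\le dK^2/4$.

Suppose $z_i\ne z_j$. Then $w_{ij}\|\Pi z\|^2\ge1/2$. Let $z'$ be obtained by replacing $z_i$ and $z_j$ by their average. It still has an entry equal to $1$ and an entry equal to $2$, so
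$$(1-w_{ij})\|\Pi z\|^2=\|\Pi z'\|^2\ge1/2.$$
Hence $w_{ij}(1-w_{ij})\ge1/(dK^2)$.

Take $t=4\kappa dK^2$. By (15), the clusters of $\Theta_v$ are the level sets of $z$, and $\kappa(\Theta_v)\ge\kappa$. We have $\log N\sim d\log K$ and $10+\log t\sim\log(\kappa d)$. The bound of Lemma 4 therefore tends to zero for $k=\lfloor(1-\delta)k_0\rfloor$. Smaller samples cannot do better.

*Upper bound.* Choose $\epsilon$ such that $(1-2\epsilon)(1+\delta)>1$. The conditions of Lemmas 1 and 2 hold for large $d$. Work on the same event as in the proof of Theorem 1, and suppose that $\hat{\mathcal C}\ne\mathcal C^\star$. Then (12)–(14) hold with $s=d$. All the estimates below are uniform over the class.

Since $\nu\ge d^{1-o(1)}$ and $K=d^{o(1)}$, inequality (14) gives $\Psi(r)\ge d^{1-o(1)}$. As $\Psi(r)\le r+d^\gamma$, we get $r\ge d^{1-o(1)}$.

By (13), $y\le(1+o(1))\,d\log K$. Then (12) gives $J=O(\log d)$. Lemma 3(c) now yields
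$$\hat{\mathcal I}\ge\log(\kappa r)-O(\log\log d)\ge(1-o(1))\log(\kappa d),$$
where we used $\log(\kappa d)\ge(1-\gamma)\log d$.

Inserting this in the first inequality of (12) gives $(1-2\epsilon)\nu\le(1+o(1))k_0$. For large $d$, this contradicts $k\ge(1+\delta)k_0$. ∎

### A.6 Proof of Proposition 3

Let $m=\lceil8\beta/\kappa\rceil$. A *seed* is a family of at most $K$ disjoint non-empty sets $B_a\subset V$, each of size at most $m$. There are $d^{O(Km)}$ seeds.

Given a seed, put $B=\bigcup_aB_a$ and $i_a=\min B_a$. For $l\notin B$ and $|B_a|=m$, let $E_{la}$ be the space of vectors in $H$ that are supported on $B\cup\{l\}$ and are constant on $\{l,i_a\}$, on $B_a\setminus\{i_a\}$ and on each other $B_b$. The *score* of $(l,a)$ is the largest correlation, computed from $S$, between $u_{li_a}$ and a vector of $E_{la}$.

Assign each $l\notin B$ to the set of size $m$ with the smallest score. Discard the seed if some $l$ cannot be assigned. The resulting partitions form the list.

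Fix a seed with $B_a\subset C_a$ and $|B_a|=\min(d_a,m)$ for every true cluster $C_a$. Let $l\in C_b\setminus B$, so that $|B_b|=m$. By Proposition 1, the population score of $(l,b)$ is zero. Now let $a\ne b$ with $|B_a|=m$. Put $u=u_{li_a}$ and $\bar\theta=(1/\alpha_a+1/\alpha_b)/2$, where the $\alpha$'s are those of $\Sigma$ in (2).

Let $x$ be the sum of the vectors $u_{ij}$ over $m$ disjoint pairs with $i\in C_b$ and $j\in C_a$. Then $P_0x=mP_0u$, so
$$m^2(P_0u)^\top\Theta P_0u\le x^\top\Theta x\le\beta m\,u^\top\Theta u.$$
By (3), $u^\top\Theta u\le\bar\theta+(P_0u)^\top\Theta P_0u$. Hence $\bar\theta\ge(1-\beta/m)\,u^\top\Theta u$.

Let $\tilde\Sigma$ be the compression of $\Sigma$ to the vectors of $H$ supported on $B\cup\{l\}$. It is block-structured with the same $\alpha_a$ and $\alpha_b$, and $u^\top\tilde\Sigma u=u^\top\Sigma u$. By (3), $u^\top\tilde\Sigma^{-1}u\ge(1-1/m)\bar\theta$. The mixed dissimilarity $\tilde\kappa$ of $l$ and $i_a$ in this marginal model therefore satisfies
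$$1+\tilde\kappa\ge(1+\kappa)(1-\kappa/8)^2\ge1+\kappa/2.$$
By symmetry, its best predictor (5) belongs to $E_{la}$. The population score of $(l,a)$ is thus at least $\sqrt{\kappa/3}$.

Apply Lemma 1(1) to the spaces $E_{la}+\mathbb Ru_{li_a}$ of this seed. There are at most $d^2$ of them, each of dimension at most $K+1$. By (7), with probability at least $1-1/d$, every correct score is at most $\sqrt\kappa/4$ and every incorrect score exceeds $0.3\sqrt\kappa$. This seed then produces the true partition. ∎
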